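\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}:}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{On convex trace functions beyond Lieb's concavity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $0<a,b\le 1$, not both equal to $1$, and let $W$ be a linear operator on Hermitian matrices, self-adjoint if $a=b$. It is proved that $F(X)=\tr[X^aW(X^b)]$ is convex on the positive semidefinite cone exactly when $W$ is a Z-operator and $(a+b-1)F\ge0$. This continues Lieb's concavity theorem to $a+b>1$, with a sharp correction term. The proof expresses $F$ through its boundary values at indefinite matrices. The same formula shows that a homogeneous function of two positive variables, of any positive degree, is jointly operator convex if and only if it is convex and separately operator convex. It also gives a sufficient condition for the convexity of $\tr[XW(f(X))]$ for a class of analytic $f$, and a sharp extension of Epstein's theorem. As an application, the data processing loss of the sandwiched R\'enyi quasi-entropy of order $1<\alpha\le2$ is convex in the state, and this quasi-entropy obeys a strong subadditivity inequality relative to product states.
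\end{abstract}

\begin{IEEEkeywords}
Convexity, trace inequalities, M-matrices, operator convexity, R\'enyi entropy
\end{IEEEkeywords}

\section{Introduction}
\noindent The reach of convex optimization depends on the supply of functions known to be convex. Mohan \cite{mohan} showed that $x^\top W\log(x)$ is convex on the positive orthant when $W$ is a diagonally dominant positive definite M-matrix, and gave sufficient conditions for forms such as $(x^k)^\top Wx^k$. He asked for a condition on a general $f$ that makes $x^\top Wf(x)$ convex, and for criteria that are necessary as well as sufficient.

These questions are studied here with the vector $x$ replaced by a positive semidefinite matrix. In this setting they include some of the central results of matrix analysis. Lieb's theorem \cite{lieb} states that
\begin{equation}\label{eq:lieb}
(A,B)\mapsto \tr[A^aKB^bK^*]
\end{equation}
is jointly concave when $a,b>0$ and $a+b\le1$. Epstein \cite{epstein} proved that $\tr(K^*A^aK)^{1/a}$ is concave for $0<a\le1$, and Hiai \cite{hiai} extended both theorems to positive maps. The perspective of an operator convex function is jointly operator convex \cite{petz,effros}, and powers of perspectives are studied in \cite{hiaipetz}.

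A positive homogeneous function of degree greater than one cannot be concave, so the theorems of Lieb and Epstein stop at degree one. The first part of this paper shows how Lieb's theorem continues. For $a,b\le1<a+b$, the gap between \eqref{eq:lieb} and its upper bound from Young's inequality is jointly convex. This follows from a necessary and sufficient condition for the convexity of $\tr[X^aW(X^b)]$ with exponents in $(0,1]$. The closest earlier result is the case $a=1$, $K=I$, which is the joint convexity of the Bregman divergence of $\tr X^{1+b}$ \cite{chentropp,hansenzhang,pitrik}. A criterion for $\tr[XW(f(X))]$ follows, for $f$ analytic off the negative axis and of moderate growth.

The second part determines all jointly operator convex functions of two positive variables that are homogeneous of positive degree. The last part extends Epstein's theorem up to degree $1+a$ and applies it to sandwiched R\'enyi quasi-entropies of order between one and two. All matrices are finite.

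The method is Epstein's idea of continuing a trace function analytically along a line \cite{epstein}. Here the boundary values are computed exactly. For $\tr X\log X$, the resulting identity is Frenkel's formula for the relative entropy \cite{frenkel}; see \cite{schmitt} for related representations. The key observation is that, for a homogeneous function, the function itself reappears in the boundary values, with a factor that changes sign at degree one. In this way its non-negativity implies its convexity.

Section II collects the tools, Section III contains the results and proofs, and Section IV lists what remains open.

\section{Preliminaries}
\noindent Let $\HH$ be the real space of block diagonal Hermitian matrices with fixed block sizes, and let $\HH_+$ be its positive semidefinite cone. Blocks of size one give $\R^n$ and its orthant. Put $\ip UV=\tr UV$. The letter $W$ denotes a linear operator on $\HH$, with adjoint $W^*$. Operators and the pairing are extended complex linearly in each argument. A Hermitian matrix is split as $Y=Y_+-Y_-$, with $Y_\pm\succeq0$ and $Y_+Y_-=0$. Powers and logarithms are principal branches on $\C_0=\C\setminus(-\infty,0]$, and $t+i0$ denotes a limit from the upper half-plane.

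\head{Positive map} A linear map $T$ between two such spaces is positive if it preserves positive semidefiniteness. With $\|\cdot\|_q$ the Schatten norm, put
\begin{equation}
\|T\|_q=\max\{\|T(V)\|_q:V\succeq0,\ \|V\|_q=1\}.
\end{equation}

\head{Z-operator \cite{schneider}} $W$ is a Z-operator if $\ip U{WV}\le0$ whenever $U,V\succeq0$ and $UV=0$. Equivalently, $e^{-tW}$ is positive for all $t\ge0$. On $\R^n$ this says that the off-diagonal entries are non-positive.

\head{Operator convexity \cite{bhatia}} A function $G$ on an open interval $L$ is operator convex if $A\mapsto G(A)$ is convex in the semidefinite order, for Hermitian matrices of all sizes with spectrum in $L$. The property is preserved by non-negative combinations and pointwise limits. An example is $x^2/|t-x|$ for $t\notin L$. Following \cite{he}, a function $F$ of $X\succ0$ is \emph{operator convex along lines} if every $t\mapsto F(X+tH)$ is operator convex on its domain. Such an $F$ is convex.

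\head{L\"owner--Kraus Theorem \cite{bhatia}} If $G$ is operator convex on $L$ and $x_0\in L$, then $(G(z)-G(x_0))/(z-x_0)$ continues holomorphically to the upper half-plane, with non-negative imaginary part. If $L=(0,\infty)$, this quotient is non-decreasing and concave on $L$, so $G(x)=O(x^2)$ as $x\to\infty$.

\head{Rellich's Theorem \cite{kato}} Let $X,H\in\HH$. For $z$ near the real axis,
\begin{equation}\label{eq:rellich}
X+zH=\textstyle\sum_j\lambda_j(z)P_j(z),
\end{equation}
with holomorphic eigenvalues and holomorphic complementary projections. For real $t$, one has $P_j(t)\in\HH$ and $\lambda_j'(t)=v^*Hv$, where $v$ is any unit vector in the range of $P_j(t)$.

\head{Cauchy's Formula} Let $L\ni0$ be an open interval. Let $G$ be holomorphic on $(\C\setminus\R)\cup L$, real on $L$, and $O(|z|^\beta)$ at infinity with $\beta<2$. Suppose that $G$ is continuous up to the real axis from above, except at finitely many points $t$, where it is $O(|z-t|^{-\gamma})$ with $\gamma<1$. Then, for $x\in L$,
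\begin{multline}\label{eq:cauchy}
G(x)=G(0)+xG'(0)\\+\frac1\pi\int_{\R\setminus L}\frac{x^2\,\im G(t+i0)}{t^2(t-x)}\,dt.
\end{multline}
This is the usual integral formula for $(G(z)-G(0)-zG'(0))/z^2$ on a slit disc, as the radius tends to infinity.

\section{The Main Results}
\noindent Call $\varphi$ a \emph{kernel} if it is holomorphic on $\C_0^2$ and real on $(0,\infty)^2$, if $\varphi(e^\zeta,e^\eta)$ extends continuously to $|\im\zeta|,|\im\eta|\le\pi$, and if
\begin{equation}\label{eq:growth}
|\varphi(x,y)|\le C\,\frac{(1+|x|+|y|)^{\beta+\gamma}}{\min(|x|,|y|)^{\gamma}}
\end{equation}
for some $0\le\beta<2$ and $0\le\gamma<1$. For $X\succ0$ with spectral decomposition $\sum_j\lambda_jP_j$, define
\begin{equation}\label{eq:F}
F(X)=\sum_{j,k}\varphi(\lambda_j,\lambda_k)\ip{P_j}{WP_k}.
\end{equation}
If $\varphi(x,y)=g(x)f(y)$, this is $\ip{g(X)}{Wf(X)}$. For an invertible $Y=\sum_j\lambda_jP_j$ in $\HH$, define the \emph{jump}
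\begin{equation}\label{eq:J}
J(Y)=-\sum_{j,k}\im\varphi(\lambda_j+i0,\lambda_k+i0)\ip{P_j}{WP_k}.
\end{equation}

\head{Lemma 1} Let $\varphi$ be a kernel, $X\succ0$ and $H\in\HH$ invertible. Put $G(x)=F(X+xH)$ on $L=\{x:X+xH\succ0\}$. Then
\begin{multline}\label{eq:master}
G(x)=G(0)+xG'(0)\\+\frac1\pi\int_{\R\setminus L}\frac{x^2}{t^2|t-x|}\,J(X+tH)\,dt.
\end{multline}
Moreover, $F$ is operator convex along lines if and only if $J(Y)\ge0$ for all invertible $Y\in\HH$.

\head{Proof} An eigenvalue of $X+zH$ with unit eigenvector $v$ is
\begin{equation}\label{eq:eig}
\lambda=v^*Xv+z\,v^*Hv.
\end{equation}
If $z\notin\R$ and $\lambda\in\R$, then $v^*Hv=0$ and $\lambda>0$. So the spectrum lies in $\C_0$. Writing \eqref{eq:F} as a double contour integral of resolvents shows that $G$ is holomorphic on $(\C\setminus\R)\cup L$. Near the real axis, $G$ is given by inserting \eqref{eq:rellich} into \eqref{eq:F}.

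Let $z\to t\ne0$ from above, with $X+tH$ invertible. If $\lambda$ tends to a negative number, then \eqref{eq:eig} forces $t\,v^*Hv<0$. Hence all such eigenvalues approach the negative axis from above when $t<0$, and from below when $t>0$. It follows that $G$ is continuous up to $t$, and
\begin{equation}\label{eq:bv}
\im G(t+i0)=\sgn(t)\,J(X+tH).
\end{equation}

There are finitely many $t$ at which $X+tH$ is singular. If $\lambda_j(t)=0$, then $t\lambda_j'(t)=-v^*Xv\ne0$. Thus the zero is simple, and \eqref{eq:growth} gives $G(z)=O(|z-t|^{-\gamma})$. For large $z$, apply Rellich's theorem to $H+z^{-1}X$. The projections stay bounded and, as $H$ is invertible, all eigenvalues of $X+zH$ have modulus comparable to $|z|$. So $G(z)=O(|z|^\beta)$. Now \eqref{eq:cauchy} and \eqref{eq:bv} give \eqref{eq:master}, since $t-x$ has the sign of $t$.

If $J\ge0$, then $G$ is operator convex by \eqref{eq:master}, and singular $H$ are covered by taking limits. Conversely, take $X=I$ and $H=Y-I$, noting that \eqref{eq:bv} did not use the invertibility of $H$. If $G$ is operator convex, then $\im[(G(z)-G(0))/z]\ge0$ in the upper half-plane. Letting $z\to1$ gives $J(Y)\ge0$.\done

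\head{Theorem 2} Let $0<a,b\le1$, $p=a+b$ and $F(X)=\ip{X^a}{WX^b}$. Then $F$ is convex on $\HH_+$, and even operator convex along lines, if
\begin{enumerate}
\item[(i)] $W$ is a Z-operator, and
\item[(ii)] $(p-1)F(X)\ge0$ for all $X\succeq0$.
\end{enumerate}
Conversely, convexity implies (ii). It also implies (i) if $a\ne b$, or if $a=b<1$ and $W=W^*$.

\head{Proof} Assume (i) and (ii). For $p<2$, the function $x^ay^b$ is a kernel with $\beta=p$ and $\gamma=0$. The boundary value of $Y^a$ from above is $Y_+^a+e^{i\pi a}Y_-^a$. Therefore
\begin{equation}\label{eq:Jpower}
\begin{aligned}
J(Y)={}&-\sin(\pi p)\,F(Y_-)\\
&-\sin(\pi a)\ip{Y_-^a}{WY_+^b}\\
&-\sin(\pi b)\ip{Y_+^a}{WY_-^b}.
\end{aligned}
\end{equation}
The first term is non-negative by (ii), because $-\sin(\pi p)$ has the sign of $p-1$. The other two are non-negative by (i), so Lemma 1 applies. Convexity extends to $\HH_+$ by continuity. For $p=2$, $F$ is a quadratic form with $F(Y)\ge F(Y_+)+F(Y_-)\ge0$ on $\HH$, and the claim is immediate.

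Conversely, let $F$ be convex. Then (ii) follows from $F(tX)=t^pF(X)$. For (i), assume $b\le a$, replacing $W$ by $W^*$ if needed. Take $U,V\succeq0$ with $UV=0$. For $t>0$,
\begin{multline}
F(U^{1/a}+tV^{1/b})=c_0+t^b\ip U{WV}\\+t^a\ip{V^{a/b}}{WU^{b/a}}+c_1t^p,
\end{multline}
with constants $c_0,c_1$. If $b<a$, the second derivative is $t^{b-2}\,(b(b-1)\ip U{WV}+o(1))$ as $t\to0$. If $a=b$ and $W=W^*$, the leading term is doubled. Since $b<1$, in both cases $\ip U{WV}\le0$.\done

\noindent For $a=b$ only the symmetric part of $W$ enters $F$, so self-adjointness is no restriction. For example, let $1/2<k<1$ and let $w$ be a real symmetric matrix. Then $\sum_{i,j}w_{ij}\tr(X_i^kX_j^k)$ is jointly convex in positive semidefinite matrices $X_i$ of a common size exactly when $w$ is positive semidefinite with non-positive off-diagonal entries, that is, a symmetric M-matrix. In particular, $\|A^k-B^k\|_2^2$ is jointly convex.

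As a second example, take $WV=[K,[K,V]]$ with $K$ Hermitian. This is a Z-operator, and in an eigenbasis of $X$,
\begin{equation}
\begin{aligned}
F(X)&=-\tr\big([X^a,K][X^b,K]\big)\\
&=\sum_{j,k}|K_{jk}|^2(\lambda_j^a-\lambda_k^a)(\lambda_j^b-\lambda_k^b)\ge0.
\end{aligned}
\end{equation}
So $F$ is convex on the whole triangle $0<a,b\le1\le a+b$. The edge $a+b=1$ is the convexity of the Wigner--Yanase--Dyson information \cite{lieb}.

\head{Corollary 3} Let $T$ be a positive map, $0<a,b\le1$ and $p=a+b>1$. The function
\begin{equation}\label{eq:young}
c\Big(\frac ap\tr A^p+\frac bp\tr B^p\Big)-\tr\big[A^a\,T(B^b)\big]
\end{equation}
is jointly convex in $A,B\succeq0$ if and only if $c\ge\|T\|_{p/b}$.

\head{Proof} Apply Theorem 2 with $X=A\oplus B$ and the Z-operator
\begin{equation}\label{eq:WT}
W(U\oplus V)=\Big(\frac{ca}pU-T(V)\Big)\oplus\frac{cb}pV.
\end{equation}
It shows that \eqref{eq:young} is convex exactly when it is non-negative. Put $U=A^a$ and $V=B^b$. The exponents $p/a$ and $p/b$ are conjugate. By Young's inequality and rescaling, non-negativity is equivalent to $\ip U{T(V)}\le c\,\|U\|_{p/a}\|V\|_{p/b}$ for all $U,V\succeq0$. This says that $c\ge\|T\|_{p/b}$.\done

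\noindent For $p\le1$, the operator \eqref{eq:WT} with $c=0$ gives Lieb's theorem, and \eqref{eq:master} supplies an explicit non-negative remainder. The restriction $a,b\le1$ is sharp. If $a>1$, then for scalars and $T=1$ the second derivative of \eqref{eq:young} in $A$ is negative for large $B$, whatever the value of $c$.

The next result addresses the question about general $f$ raised in \cite{mohan}. Let $f$ be holomorphic on $\C_0$, real on $(0,\infty)$, and continuous up to each side of $(-\infty,0)$. Assume that $|f(z)|\le C(|z|^\gamma+|z|^{-\gamma})$ for some $0\le\gamma<1$. Put $m(y)=\pi^{-1}\im f(-y+i0)$ for real $y\ne0$, so that $m(y)=0$ for $y<0$.

\head{Theorem 4} For such an $f$, the function $F(X)=\ip X{Wf(X)}$ is convex in $X\succ0$ if
\begin{equation}\label{eq:crit}
\ip Y{Wm(Y)}\ge0\quad\text{for all invertible }Y\in\HH.
\end{equation}
This condition is necessary and sufficient for operator convexity along lines. For $f=\log$, $F$ is convex if and only if $W$ is a Z-operator with $WI\succeq0$.

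\head{Proof} The function $xf(y)$ is a kernel with $\beta=1+\gamma$, and $J(-Y)=\pi\ip Y{Wm(Y)}$. The first two claims follow from Lemma 1.

For $f=\log$, $m(Y)$ is the projection $P$ onto the range of $Y_+$, and
\begin{multline}
\ip Y{WP}=\ip{Y_+}{WI}-\ip{Y_+}{W(I-P)}\\-\ip{Y_-}{WP}.
\end{multline}
This is non-negative if $W$ is a Z-operator with $WI\succeq0$.

Conversely, let $F$ be convex. From $F(tX)=tF(X)+t\log t\,\ip X{WI}$, one gets $WI\succeq0$. Next, let $P\in\HH$ be a projection, and let $U\succeq0$ satisfy $UP=0$ and $U+P\succ0$. As $t\to0$,
\begin{equation}
F(U+tP)=\ip U{WP}\log t+O(1).
\end{equation}
A convex function of $t>0$ cannot tend to $-\infty$ at $0$, so $\ip U{WP}\le0$. By continuity this holds for all $U\succeq0$ with $UP=0$. The spectral theorem then shows that $W$ is a Z-operator.\done

\noindent On $\R^n$, the last statement gives Theorem 1 of \cite{mohan} and its converse, without symmetry. For Lindblad generators, its sufficiency part is Spohn's convexity of entropy production \cite{spohn}, and for positive semigroups it can also be deduced from \cite{mhr}.

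Operator convexity along lines is useful in computation: by \cite{he}, it makes the natural logarithmic barrier of the epigraph self-concordant.

Next, the powers in Theorem 2 are replaced by an arbitrary homogeneous function. A function $\varphi:(0,\infty)^2\to\R$ is \emph{jointly operator convex} if $(A,B)\mapsto\varphi(A\otimes I,I\otimes B)$ is convex in the semidefinite order, for positive definite matrices of all sizes. Hansen \cite{hansen} gave a sufficient condition in terms of generalized Hessian matrices. For homogeneous functions, the question reduces to functions of one variable.

\head{Theorem 5} Let $\varphi:(0,\infty)^2\to\R$ be homogeneous of degree $p>0$. Then $\varphi$ is jointly operator convex if and only if it is convex and both $\varphi(\cdot,1)$ and $\varphi(1,\cdot)$ are operator convex. For $p<2$, the convexity of $\varphi$ may be replaced by $(p-1)\varphi\ge0$.

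\head{Proof} Necessity follows by taking one or both matrices of size one. Convexity implies $(p-1)\varphi\ge0$ by homogeneity. For $p=1$, sufficiency is the perspective theorem \cite{petz,effros}: if $\psi$ is operator convex, then $y\psi(x/y)$ is jointly operator convex. So let $p\ne1$.

First, $\varphi$ is estimated. If $p<1$, then $\varphi(\cdot,1)$ and $\varphi(1,\cdot)$ are convex and non-positive, hence bounded on $(0,1]$. In all cases they are $O(x^2)$ at infinity. Homogeneity gives
\begin{equation}\label{eq:bounds}
|\varphi(x,y)|\le
\begin{cases}
C\max(x,y)^p,&p<1,\\
C\max(x,y)^2\min(x,y)^{p-2},&p>1.
\end{cases}
\end{equation}
If $p>2$, then on the segment $x+y=1$ the function $\varphi$ is convex, non-negative, and tends to zero at both ends. Hence $\varphi=0$. It remains to treat $p\le2$.

Second, $\varphi$ is smoothed. Let $g_\epsilon$ be the centred Gaussian density of variance $\epsilon$, and put
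\begin{equation}
\varphi_\epsilon(x,y)=\int_\R\varphi(xe^u,y)\,g_\epsilon(u)\,du.
\end{equation}
This function satisfies the same hypotheses and tends pointwise to $\varphi$ as $\epsilon\to0$. So it is enough to treat $\varphi_\epsilon$. Now
\begin{equation}\label{eq:entire}
\varphi_\epsilon(e^\zeta,e^\eta)=e^{p\eta}\int_\R\varphi(e^u,1)\,g_\epsilon(u-\zeta+\eta)\,du
\end{equation}
is entire in $(\zeta,\eta)$. Since $|g_\epsilon(u+iv)|=e^{v^2/(2\epsilon)}g_\epsilon(u)$, it obeys \eqref{eq:bounds} on $\C_0^2$, with $|x|,|y|$ on the right and a new constant.

Third, the boundary values are computed. Put $h(x,y)=-\im\varphi_\epsilon(x+i0,y+i0)$, and let $x,y>0$. Clearly $h(x,y)=0$. By the L\"owner--Kraus theorem,
\begin{equation}
\im\frac{\varphi_\epsilon(z,y)-\varphi_\epsilon(1,y)}{z-1}\ge0\quad\text{for }\im z>0.
\end{equation}
Letting $z\to-x$ gives $h(-x,y)\ge0$. Likewise $h(x,-y)\ge0$. Finally, \eqref{eq:entire} gives
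\begin{equation}
h(-x,-y)=-\sin(\pi p)\,\varphi_\epsilon(x,y)\ge0.
\end{equation}

Let $p<2$. Then $\varphi_\epsilon$ is a kernel with $\beta=p$, and with $\gamma=0$ or $\gamma=2-p$ in the two cases of \eqref{eq:bounds}. For a vector $\xi$, define $W$ by
\begin{equation}
\ip{U_1\oplus U_2}{W(V_1\oplus V_2)}=\xi^*(U_1\otimes V_2)\,\xi.
\end{equation}
Then $F(A\oplus B)=\xi^*\varphi_\epsilon(A\otimes I,I\otimes B)\,\xi$, and every term of $J(Y)=\sum h(\lambda_j,\lambda_k)\ip{P_j}{WP_k}$ is non-negative. By Lemma 1, $F$ is convex for every $\xi$, as required.

Let $p=2$. Then \eqref{eq:entire} gives $h(-x,y)=-h(x,-y)$, so both vanish. Thus $\varphi_\epsilon(\cdot,1)$ is holomorphic on $\C\setminus\{0\}$, bounded near $0$ and $O(|z|^2)$ at infinity. It is therefore a polynomial of degree at most two, and $\varphi_\epsilon$ is a convex quadratic form. As a sum of squares of linear forms, it is jointly operator convex.\done

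\noindent For instance, the Young gap $\frac apx^p+\frac bpy^p-x^ay^b$ is jointly operator convex for $0<a,b\le1\le p=a+b$. The next theorem treats Epstein's function, which is not of the form \eqref{eq:F}.

\head{Theorem 6} Let $T$ be a positive map, $0<a\le1$, $1<p\le1+a$ and $s=p/a$. The function
\begin{equation}
F(X)=c\,\tr X^p-\tr\big[T(X^a)^s\big]
\end{equation}
is convex on $\HH_+$ if and only if $c\ge\|T\|_s^s$. For every $p>1+a$, this fails for some $T$.

\head{Proof} The inequality $c\ge\|T\|_s^s$ says that $F\ge0$, which is necessary by homogeneity. Assume that it holds. If $p=2$, then $a=1$ and $F$ is covered by Theorem 2 with $W=c\,\mathrm{id}-T^*T$. So let $p<2$. All values of $T$ are supported on the range of $T(I)$, so one may assume $T(I)\succ0$.

Take $X$, $H$ and $L$ as in Lemma 1, and let $z=|z|e^{i\theta}$ with $0<\theta<\pi$. For a matrix $M$, write $\im M=(M-M^*)/2i$. The matrix $M=e^{-i\theta}(X+zH)$ has $\im M\prec0$. Then $\im M^a\prec0$ as well, because for $a<1$
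\begin{equation}
M^a=\frac{\sin\pi a}\pi\int_0^\infty\big(I-u(uI+M)^{-1}\big)u^{a-1}du.
\end{equation}
Hence the eigenvalues of $T((X+zH)^a)=e^{ia\theta}T(M^a)$ are non-zero, with arguments in $(a\theta-\pi,a\theta)$. So $G(z)=F(X+zH)$ is holomorphic in the upper half-plane and, by reflection, on $(\C\setminus\R)\cup L$.

By Rellich's theorem, $(X+zH)^a$ is $O(|z|^a)$ and is continuous up to the real axis. With the bound on the arguments, this shows that $G$ is $O(|z|^p)$ and is continuous up to the real axis. The computation in Lemma 1 now gives \eqref{eq:bv} and \eqref{eq:master}, with
\begin{equation}
J(Y)=-c\sin(\pi p)\tr Y_-^p+\im\tr(U+e^{i\pi a}V)^s.
\end{equation}
Here $U=T(Y_+^a)$ and $V=T(Y_-^a)$, and the arguments of the eigenvalues are taken in $[0,\pi a]$.

Choose an orthonormal basis in which $U+e^{i\pi a}V$ is triangular. Its eigenvalues are $u_j+e^{i\pi a}v_j$, where $u_j,v_j\ge0$ are the diagonal entries of $U$ and $V$. For $u,v\ge0$,
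\begin{equation}
\partial_u\im(u+e^{i\pi a}v)^s=s\im(u+e^{i\pi a}v)^{s-1}\ge0,
\end{equation}
since $0<a(s-1)\le1$. Comparison with $u=0$ gives
\begin{equation}
\im\tr(U+e^{i\pi a}V)^s\ge\sin(\pi p)\sum_jv_j^s.
\end{equation}
By Jensen's inequality $\sum_jv_j^s\le\tr V^s$, and $\sin(\pi p)<0$. Therefore $J(Y)\ge-\sin(\pi p)F(Y_-)\ge0$. As in Lemma 1, $F$ is operator convex along lines, and hence convex on $\HH_+$.

Finally, let $p>1+a$ and $T(u,v)=u+\epsilon v$ on $\R^2$. Take $c=\|T\|_s^s=(1+\epsilon^{s/(s-1)})^{s-1}=1+o(\epsilon)$. At $(1,1)$, the second derivative of $F$ in the first variable is $-\epsilon s(p-a)(p-a-1)+o(\epsilon)$. This is negative for small $\epsilon>0$.\done

\noindent For $a=1$, the theorem says that the Bregman divergence of $\tr X^p$, $1<p\le2$, cannot increase under any positive map with $\|T\|_p\le1$. Monotonicity results of this kind for unital channels appear in \cite{li,zhang}. Allowing all positive contractions makes it possible to use arbitrary reference states. For $\rho\succeq0$ and $\sigma\succ0$, the sandwiched R\'enyi quasi-entropy is
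\begin{equation}
Q(\rho\|\sigma)=\tr(\sigma^{-\delta}\rho\,\sigma^{-\delta})^\alpha,\qquad\delta=\frac{\alpha-1}{2\alpha}.
\end{equation}
For $\alpha>1$, it does not increase when a positive trace preserving map is applied to both arguments \cite{beigi,mhr}.

\head{Corollary 7} Let $1<\alpha\le2$.
\begin{enumerate}
\item[(i)] Let $T$ be positive and trace preserving, with $\sigma\succ0$ and $T(\sigma)\succ0$. Then the loss
\begin{equation}
\Delta(\rho)=Q(\rho\|\sigma)-Q(T(\rho)\|T(\sigma))
\end{equation}
is convex in $\rho\succeq0$.
\item[(ii)] Let $\rho$ and $\sigma=\sigma_1\otimes\sigma_{23}\succ0$ be density matrices of a tripartite system. Write $Q_S=Q(\rho_S\|\sigma_S)$ for the marginals on the subsystems in $S$. Then
\begin{equation}\label{eq:ssa}
Q_{123}+Q_2\ge Q_{12}+Q_{23}.
\end{equation}
\end{enumerate}

\head{Proof} For (i), put $X=\sigma^{-\delta}\rho\,\sigma^{-\delta}$ and
\begin{equation}
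\widetilde T(X)=T(\sigma)^{-\delta}\,T(\sigma^\delta X\sigma^\delta)\,T(\sigma)^{-\delta}.
\end{equation}
Then $\widetilde T$ is positive and $\Delta(\rho)=\tr X^\alpha-\tr\widetilde T(X)^\alpha$. This is non-negative by \cite{beigi,mhr}, and hence convex by Theorem 6 with $a=1$.

For (ii), assume $\rho\succ0$ by continuity, and let $T$ be the partial trace over the third system. Put $\omega=\sigma_1\otimes\rho_{23}$. Then $\Delta(\rho)=Q_{123}-Q_{12}$ and $\Delta(\omega)=Q_{23}-Q_2$. The gradient of $Q(\cdot\|\sigma)$ at $\omega$ is
\begin{equation}
\alpha\,\sigma^{-\delta}(\sigma^{-\delta}\omega\,\sigma^{-\delta})^{\alpha-1}\sigma^{-\delta}.
\end{equation}
Its first tensor factor is $I$, because $(1-2\delta)(\alpha-1)=2\delta$. The same holds for the second term of $\Delta$. Since $\rho$ and $\omega$ have the same marginal on systems $2$ and $3$, the gradient of $\Delta$ at $\omega$ is orthogonal to $\rho-\omega$. Convexity gives $\Delta(\rho)\ge\Delta(\omega)$, which is \eqref{eq:ssa}.\done

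\noindent For the maximally mixed $\sigma$, inequality \eqref{eq:ssa} is due to Pitrik and Virosztek \cite{pitrik}. In that case, dividing by $\alpha-1$ and letting $\alpha\to1$ gives the strong subadditivity of the von Neumann entropy \cite{liebruskai}.

\section{Conclusion}
\noindent For exponents in $(0,1]$, not both equal to one, the convexity of $\tr[X^aW(X^b)]$ is decided by two sign conditions. The theorems of Lieb and Epstein and the perspective theorem all have sharp continuations past degree one. Three questions are left open. For a general $f$, condition \eqref{eq:crit} characterizes operator convexity along lines, and no necessary and sufficient test for ordinary convexity is given here. Theorem 5 does not cover non-homogeneous functions or functions of three or more variables. Lastly, a common extension of Corollary 3 and Theorem 6 to the three-parameter trace functions of \cite{hiai} remains to be found.

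\end{document}
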